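# The Price of a Scattered Node in the Independent-Edge Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the block model used by Deng et al. (2024), $n$ tight nodes form communities with degrees of order $d$, another $m$ scattered nodes belong to no community, and all edges are independent. Their error bound of order $1/d$ requires the scattered nodes to have small edge probabilities. We determine what is achievable when these probabilities are arbitrary and may depend on the labels. Suppose that there is a fixed number of communities of linear size, that the connectivity matrix is fixed up to scale with no row dominating another, and that $\log(n/m)\ll d\ll m\ll n$. Then the minimax expected number of misclustered tight nodes is $(1+o(1))m/H$, for an explicit $H$ of order $d$. For two equal communities with edge probabilities $p>q$, it is $(1+o(1))m/(n(p-q))$. Given $m$ and $d$, a polynomial-time algorithm comes within any fixed factor greater than one of this value. Earlier guarantees for this many outliers, proved against stronger adversaries, allow order $m$ errors.

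## 1. Introduction

Community detection in the stochastic block model is well understood when every node belongs to a community. The best possible misclustering rate then decays exponentially in the degree (Zhang & Zhou, 2016).

Real networks also contain nodes outside every community. Deng et al. (2024) call these *scattered*, call the others *tight*, and measure clustering error on the tight nodes. With $n$ tight nodes whose edge probabilities have order $\rho$, their Theorem 4.6 states a co-membership error of $O(1/(n\rho))$. It assumes that the $m$ scattered nodes have edge probabilities $O(\sqrt{\rho/m})$. This excludes, for instance, a spam account that writes to chosen targets. We ask whether the assumption can be removed, and what the best error is without it.

A toy example shows what targeting can do. Take two equal communities with edge probabilities $p>q$. A node $v$ of the first has about $\Delta=n(p-q)/2$ more neighbors there than in the second. Let $\Delta$ scattered nodes imitate the second community and each link to $v$. Then $v$ is equally attached to both sides. With $m$ scattered nodes this can be done to $m/\Delta$ targets, and half of them will be misclustered. The attack looks wasteful: each scattered node contributes one targeted edge, although it could contribute order $n\rho$ without changing the order of its degree. We show that, to leading order, no other choice of edge probabilities does more damage.

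Several lines of work address arbitrary outlier nodes. Cai & Li (2015) recover all inliers exactly, under conditions that require $m=O(n\rho)$ in our setting. For larger $m$, the best guarantees we know are those of Liu & Moitra (2022) and Ding et al. (2025). They give $O(m)$ errors, plus the usual exponential term, in the planted partition model. Ding et al. (2023) and Hopkins et al. (2026) treat constant degree, obtaining weak recovery and near-optimal overlap respectively. All these papers let the corruption depend on the realized graph. Apart from Cai & Li, they score corrupted nodes too, so their losses cannot reveal an error below order $m$. For corrupted edges, Makarychev et al. (2016) prove a lower bound by adding edges until some nodes are ambiguous. Our lower bound adapts that idea.

In this work we keep the independent-edge formulation of Deng et al. and place no restriction on the scattered edge probabilities. We assume a fixed number of linear-size communities, a connectivity matrix fixed up to scale with no dominated row, and $\log(n/m)\ll n\rho\ll m\ll n$. We find the minimax number of misclustered tight nodes, including its constant. It has order $m/(n\rho)$, a factor $n\rho$ below the earlier guarantees. The main contribution is the upper bound. It comes from a polynomial-time algorithm in which, on average, each scattered node can mislead through only one edge. The order remains valid when $m/n$ is a small constant. In that regime the rate $1/(n\rho)$ of Deng et al. is attainable without their bound on scattered probabilities, and cannot then be improved.

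## 2. Model Setup

Let $A$ be the adjacency matrix of an undirected graph without loops on $V=\{1,\dots,N\}$, where $N=n+m$. Write $\deg(v,Y)=\sum_{u\in Y}A_{vu}$.

**General stochastic block model (GSBM).** The nodes are split into an unknown tight set $\mathcal T$ of size $n$ and a scattered set $\mathcal S$ of size $m$. Tight nodes have labels $z_v\in[K]$, and community $\mathcal T_k$ has size $n_k$. Edges are independent, with ordered probability matrix

$$P=\begin{pmatrix}\widetilde P&D_1\\ D_1^\top&D_2\end{pmatrix},\qquad \widetilde P_{uv}=B_{z_uz_v}.$$

Here $B=\rho B_0$, where $B_0$ is symmetric with entries in $[0,1]$. Put $d=n\rho$.

For given $B$, $m$ and $(n_k)$, let $\mathcal P_\xi$ be the class of all such models whose entries in $D_1,D_2$ lie in $[0,\xi]$. In the unrestricted class $\mathcal P_1$, scattered nodes may be hubs, form cliques, imitate communities or target individual nodes.

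**Loss and risk.** An estimator $\hat z\in[K]^V$, possibly randomized, has loss

$$\ell(\hat z)=\min_\sigma\#\{v\in\mathcal T:\sigma(\hat z_v)\ne z_v\},$$

where $\sigma$ ranges over permutations of $[K]$. The minimax risk is $\mathcal R_\xi=\inf_{\hat z}\sup_{\mathcal P_\xi}\mathbb E\,\ell(\hat z)$.

**The cost of ambiguity.** A node of community $k$ has about $M_{kl}=n_lB_{kl}$ neighbors in community $l$. The number of additional edges it needs to make every label in $J\subseteq[K]$ plausible is

$$c(k,J)=\sum_l\Big(\max_{j\in J}M_{jl}-M_{kl}\Big)_+ .$$

A label uniform on $J$ is guessed wrongly with probability $1-1/|J|$. The smallest cost per error is therefore

$$H=\min_{|J|\ge2}\ \frac1{|J|-1}\sum_{k\in J}c(k,J).\tag{1}$$

**Examples.** Take $K$ equal communities, with probability $p$ within and $q$ between them. If $p>q$, pairs attain the minimum and $H=2n(p-q)/K$. If $q>p$, the full set attains it and $H=n(q-p)/(K-1)$.

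## 3. Barrier Refinement

The algorithm scans the nodes, cleans each row of $A$, and compares the cleaned degrees with the community profiles. It stores the rows that remain ambiguous. Cleaning keeps the stored rows nearly orthogonal, which prevents them from reusing the same scattered nodes. A parameter $\eta\in(0,1)$ sets the accuracy.

**Initial labels.** Scan the edges in a fixed order, and keep an edge if both endpoints currently have fewer than $3d$ kept edges. Call the resulting adjacency matrix $\hat A$. Define the factorization norm

$$\|X\|_{\max}=\min\Big\{\max_i\|f_i\|\max_j\|g_j\|:X_{ij}=\langle f_i,g_j\rangle\Big\}.$$

Let $\hat P$ be the Frobenius projection of $\hat A$ onto $\{\|X\|_{\max}\le\sqrt K\rho\}$. Choose $K$ rows of $\hat P$ as centers so as to minimize the $K$-means cost, and assign each row to its nearest center. This gives labels $y$ with classes $V_k$. Set

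$$\hat M_{kl}=|V_k|^{-1}\sum_{u\in V_k,\,v\in V_l}\hat A_{uv},$$

with $0/0=0$, and define $\hat c$ from $\hat M$ as $c$ is defined from $M$. This step follows Guédon & Vershynin (2016) and Lei & Rinaldo (2015).

**Cleaning a row.** A *pass* takes labels $y$, with classes $V_l$, and a budget $\mu$. These stay fixed during the pass. Put $\Gamma=\sqrt{\mu n}$. For each $l$, the pass maintains a matrix $\Sigma_l$ indexed by $V_l$ and a number $\tau_l$, initially $0$ and $1$. They determine

$$G_l=(\tau_lI-\Sigma_l)^{-1}-\tau_l^{-1}I,\qquad \widetilde G_l=G_l(I+dG_l/\Gamma)^{-1}.$$

At node $v$, let $a_{vl}\in\mathbb R^{V_l}$ solve the convex program

$$\max\ \mathbf 1^\top a\quad\text{subject to}\quad 0\le a(u)\le A_{vu},\quad \mathbf 1^\top a\le d,\quad a^\top\widetilde G_la\le\eta d/2.\tag{2}$$

Any deterministic solver returning a feasible point within $\eta d/2$ of the optimal value may be used.

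**Candidate labels.** Let

$$J_v=\{k:\mathbf 1^\top a_{vl}\ge\hat M_{kl}-4\eta d\ \text{ for all }l\}.$$

If $J_v$ is a singleton, output its element. If it is empty, output label 1. Otherwise draw the label from a distribution $p$ on $J_v$ that minimizes $t$ subject to $1-p_k\le t\,\hat c(k,J_v)$ for all $k\in J_v$. Use the uniform distribution if this linear program is infeasible.

**Storing ambiguous rows.** When $|J_v|\ge2$, we *store* $v$. For each $l$, set

$$b_{vl}=(I+dG_l/\Gamma)^{-1}a_{vl},\qquad \Sigma_l\leftarrow\Sigma_l+\frac{b_{vl}b_{vl}^\top}{\|a_{vl}\|^2+\eta d}.\tag{3}$$

Then, while $\operatorname{tr}G_l>\Gamma$, increase $\tau_l$ by $1/\Gamma$. The moving barrier $\tau_l$ is a device of Batson et al. (2012), applied to random vectors by Srivastava & Vershynin (2013).

> **Algorithm 1: Barrier Refinement**
>
> **Input:** $A$, $K$, $m$, $d$, $\eta$. **Output:** labels $\hat z$.
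>
> **Step 1.** Compute the initial labels $y$ and $\hat M$. Set $r=n(\sqrt{m/n}+d^{-1/4})$.
>
> **Step 2.** Run a pass with budget $\mu=m+r$. For $v=1,\dots,N$, solve (2), output a label, and store $v$ if $|J_v|\ge2$. At the end, replace $y$ by the output labels.
>
> **Step 3.** If $r\le m/\sqrt d$, return $y$. Otherwise halve $r$ and go to Step 2.

**Computational complexity.** Step 1 uses one semidefinite program, for which Frobenius accuracy 1 suffices, and at most $N^K$ choices of centers. There are $O(\log N)$ passes. For fixed $K$ and $\eta$, each uses $O(N)$ convex programs and matrix inversions (Appendix B.1). The number of arithmetic operations is thus polynomial in $N$.

## 4. Theoretical Properties

We consider sequences of models satisfying two assumptions.

**Assumption 4.1** (Tight communities). The number $K\ge2$, the matrix $B_0$ and a constant $\pi_0>0$ are fixed, and $n_k\ge\pi_0n$ for all $k$. For all $j\ne k$ there is an $l$ with $(B_0)_{jl}>(B_0)_{kl}$.

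The last condition says that no row dominates another. It holds with $l=j$ whenever within-community probabilities exceed between-community ones. It gives a constant $c_0\in(0,1]$ such that

$$c(k,J)\ge c_0d\ \text{ whenever }|J|\ge2,\qquad c_0d\le H\le d.\tag{4}$$

**Assumption 4.2** (Number of scattered nodes). We have $m/n\to0$, $m/d\to\infty$ and $d/\log(n/m)\to\infty$.

The second condition places us beyond the exact recovery range of Cai & Li. The third makes the errors of the ordinary block model negligible. It permits degrees far below $\log n$ when $m/n$ tends to zero slowly.

The following deterministic lemma is the basis of the upper bound.

**Lemma 4.3.** *Fix $\eta$ and $C_1$. Consider a pass with budget $\mu=o(n)$, at a moment when at most $3\mu$ nodes have been stored. For every set $Q$ of at most $C_1\mu/d$ stored nodes and every $F\subseteq V$,*

$$\sum_{v\in Q}\sum_l\sum_{u\in F\cap V_l}a_{vl}(u)\le|F|+K\eta d|Q|+o(\mu),$$

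*uniformly over graphs and input labels.*

The proof is in Appendix B.1. Taking $F=\mathcal S$ shows that the scattered nodes supply at most about $m$ cleaned edges to $Q$, however many edges they have in $A$.

**Theorem 4.4** (Lower bound). *Under Assumptions 4.1 and 4.2, if $\xi\le1$ and $\xi m/d\to\infty$, then*

$$\mathcal R_\xi\ge(1-o(1))\,\xi m/H.$$

The proof is in Appendix B.2. In particular, the risk diverges once the bound on scattered probabilities is relaxed to $\xi\gg n\rho/m$. The theorem says nothing about the smaller class $\xi=O(\sqrt{\rho/m})$ of Deng et al.

**Theorem 4.5** (Upper bound). *Under Assumptions 4.1 and 4.2, for each fixed $0<\eta\le c_0/(14K)$, Algorithm 1 satisfies*

$$\sup_{\mathcal P_1}\mathbb E\,\ell(\hat z)\le(1+C\eta+o(1))\,m/H,$$

*where $C$ depends only on $K,B_0,\pi_0$. Consequently,*

$$\mathcal R_1=(1+o(1))\,m/H.$$

The proof is in Appendix B.3. The algorithm is given neither $B_0$ nor the community sizes, whereas the lower bound applies to estimators that know both.

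To compare with Deng et al., define the co-membership error of a matrix $\hat C$ by

$$L(\hat C)=\frac1{n(n-1)}\sum_{u\ne v\in\mathcal T}\big|\hat C_{uv}-\mathbb 1\{z_u=z_v\}\big|.$$

**Corollary 4.6.** *Under Assumption 4.1, there is $C=C(K,B_0,\pi_0)$ such that, whenever $Cn\rho\le m\le n/C$ and $n\rho\ge C\log(n/m)$,*

$$\frac1C\cdot\frac mn\cdot\frac1{n\rho}\ \le\ \inf_{\hat C}\sup_{\mathcal P_1}\mathbb E\,L(\hat C)\ \le\ C\cdot\frac mn\cdot\frac1{n\rho}.$$

*The upper bound is attained in polynomial time.*

The proof is in Appendix B.4. In this range, the bound on scattered probabilities can be removed and the rate $1/(n\rho)$ improved by a factor $m/n$ at the same time. No estimator improves the order further over $\mathcal P_1$.

## 5. Discussion

Under our assumptions, the one-edge attack of the introduction is asymptotically the worst that scattered nodes can do. The results have three limitations. First, the upper bound uses the independence of scattered edges from tight edges. We make no claim for outliers that react to the realized graph. Second, we label the tight nodes but do not identify the scattered ones, which in $\mathcal P_1$ can imitate a community exactly. Third, the guarantees are asymptotic, and we have not tested the algorithm numerically.

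Several questions remain open. These include the exact constant when $m/n$ is bounded away from zero, the risk when one row of $B_0$ dominates another, and the exact dependence on $\xi<1$.

## A. Notation and Preliminary Lemmas

### A.1. Notation

Put $\varepsilon=m/n$. For a budget $\mu$ used by Algorithm 1, put $\delta=\mu/n$, so that $\Gamma=\sqrt\delta\,n$. The budgets are deterministic, and there are $O(\log(1/\varepsilon)+\log d)=O(d)$ of them. Uniformly over them,

$$\delta\to0,\qquad \log(1/\delta)=o(d),\qquad d=o(\mu).$$

Constants in $O(\cdot)$ may depend on $K,B_0,\pi_0,\eta$, and $n$ is always sufficiently large. We write $\|Y\|_{\infty\to1}=\max_{s,t}s^\top Yt$, with the maximum over sign vectors. We count small sets by

$$\sum_{i\le s}\binom ni\le\delta^{-s}(1+\delta)^n\le\delta^{-s}e^\mu.\tag{5}$$

A tight node $v$ is *typical* if $|\deg(v,\mathcal T_l)-M_{z_vl}|\le\eta d$ for all $l$.

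### A.2. Useful Lemmas

The first lemma collects published tools.

**Lemma A.1.**

*(i) (Grothendieck's inequality; see Guédon & Vershynin, 2016.) For real matrices, $|\langle X,Y\rangle|\le2\|X\|_{\max}\|Y\|_{\infty\to1}$.*

*(ii) (Boucheron et al., 2000.) Let $X_u\in\{0,1\}$ be independent, and let $Z=\sup_{f\in\mathcal F}\sum_uf_uX_u$ for a family $\mathcal F$ of vectors with entries in $[0,1]$. Then $\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^t$ for $t>0$.*

*(iii) (Symmetrization and contraction; Ledoux & Talagrand, 1991.) For such $X_u$, vectors $\phi_u$, and a $\lambda$-Lipschitz function $\psi$ with $\psi(0)=0$,*

$$\mathbb E\sup_{\|h\|\le1}\Big|\sum_u(X_u-\mathbb EX_u)\psi(\langle\phi_u,h\rangle)\Big|\le4\lambda\Big(\sum_u\mathbb EX_u\,\|\phi_u\|^2\Big)^{1/2}.$$

**Lemma A.2** (Regularity of the tight graph). *With probability $1-o(\varepsilon/d)$, the following hold.*

- *(E1) $\|A_{\mathcal T\mathcal T}-\widetilde P\|_{\infty\to1}\le11n\sqrt d$.*
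- *(E2) At most $\eta m/d$ tight nodes are atypical.*
- *(E3) For every budget $\mu$ and every $Y\subseteq\mathcal T$ with $|Y|\le2\mu$, at most $(2|Y|/\eta+\eta\mu)/d$ tight nodes have more than $\eta d$ neighbors in $Y$.*

*Proof.* For (E1), fix two sign vectors. The off-diagonal contribution is a sum of independent centered terms bounded by 2, with total variance at most $2nd$. By Bernstein's inequality it exceeds $10n\sqrt d$ with probability at most $e^{-5n}$. There are $4^n$ pairs of sign vectors, and the diagonal contributes at most $n$.

For (E2), Bernstein's inequality shows that a node is atypical with probability at most $2Ke^{-c\eta^2d}$, for an absolute $c>0$. By Markov's inequality, (E2) fails with probability $O(d\varepsilon^{-1}e^{-c\eta^2d})$. This is $o(\varepsilon/d)$ because $d\gg\log(1/\varepsilon)$.

For (E3), fix $\mu$, $Y$, and a set $X\subseteq\mathcal T$ of size $x=\lceil(2|Y|/\eta+\eta\mu)/d\rceil$. If every node of $X$ has more than $\eta d$ neighbors in $Y$, then the number of distinct edges between $X$ and $Y$ is at least

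$$t=x\eta d/2\ge|Y|+\eta^2\mu/2.$$

Its mean is at most $2xd\delta$, so this has probability at most $(4e\delta/\eta)^t$. Here $t=O(\mu)$ and $x\log(1/\delta)=o(\mu)$. By (5), the sum over $X$ and $Y$ is at most $\delta^{\eta^2\mu/2}e^{O(\mu)}\le e^{-\mu}$. Summing over budgets gives $O(de^{-m})=o(\varepsilon/d)$. ∎

The next lemma shows that fresh random edges survive cleaning. Its truncation and duality argument follows Lugosi & Mendelson (2019) and Diakonikolas et al. (2020).

**Lemma A.3** (Fresh rows). *Let $\widetilde G\succeq0$ be a fixed matrix of dimension at most $n$, with $\operatorname{tr}\widetilde G\le\Gamma$ and $\|\widetilde G\|\le\Gamma/d$. Let $X$ have independent Bernoulli entries with means at most $\rho$. With probability at least $1-\delta^{\eta d/5}$, either $\mathbf 1^\top X>2d$ or there is a vector $a$ with*

$$0\le a\le X,\qquad \mathbf 1^\top a\ge\mathbf 1^\top X-\eta d,\qquad a^\top\widetilde Ga\le\eta d/2.$$

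*Proof.* Write $\widetilde G_{uu'}=\langle\phi_u,\phi_{u'}\rangle$. Set $\theta=\sqrt{\eta/(8d)}$, $\psi(t)=\min(|t|/\theta,1)$ and

$$Z=\sup_{\|h\|\le1}\sum_uX_u\psi(\langle\phi_u,h\rangle).$$

For fixed $h$, Cauchy–Schwarz bounds the mean of the sum by $(\rho/\theta)\sqrt{n\Gamma/d}=\sqrt{\rho\Gamma}/\theta$. Lemma A.1(iii) then gives

$$\mathbb EZ\le5\sqrt{\rho\Gamma}/\theta\le15\,\delta^{1/4}d/\sqrt\eta .$$

By Lemma A.1(ii), $\mathbb P(Z\ge\eta d)\le(41\delta^{1/4}\eta^{-3/2})^{\eta d}\le\delta^{\eta d/5}$.

Suppose that $Z<\eta d$ and $\mathbf 1^\top X\le2d$. Let $\mathcal A$ be the compact convex set defined by the first two constraints on $a$. For any $\|h\|\le1$, zero out the coordinates of $X$ with $|\langle\phi_u,h\rangle|\ge\theta$. This removes at most $Z$ ones, so it produces $a\in\mathcal A$ with $\sum_ua_u\langle\phi_u,h\rangle\le2d\theta$. By the minimax theorem,

$$\min_{a\in\mathcal A}\Big\|\sum_ua_u\phi_u\Big\|=\max_{\|h\|\le1}\min_{a\in\mathcal A}\sum_ua_u\langle\phi_u,h\rangle\le2d\theta=\sqrt{\eta d/2}.\qquad∎$$

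**Lemma A.4** (Choosing among candidates). *If $|J|\ge2$, there is a distribution $p$ on $J$ with $1-p_k\le c(k,J)/H$ for all $k\in J$.*

*Proof.* It suffices to show that $\sum_{k\in J}(1-c(k,J)/H)_+\le1$. Let $I$ index the positive terms. The claim is immediate if $|I|\le1$. Otherwise $c(k,J)\ge c(k,I)$, and (1) bounds the sum by $|I|-(|I|-1)=1$. ∎

## B. Proofs of the Main Results

### B.1. Proof of Lemma 4.3

Fix $l$ and omit it from the notation. We first show that $\tau I\succ\Sigma$ throughout the pass and that $\tau$ moves little.

Suppose that $\tau I\succ\Sigma$ just before $v$ is stored. Then $G\succeq0$, $0\preceq\widetilde G\preceq G$ and $\|\widetilde G\|\le\Gamma/d$. Since $a_v-b_v=(d/\Gamma)\widetilde Ga_v$, feasibility in (2) gives

$$\|b_v\|^2\le\|a_v\|^2\le d,\qquad b_v^\top Gb_v\le a_v^\top\widetilde Ga_v\le\eta d/2,\qquad \|a_v-b_v\|^2\le d^2/\Gamma.\tag{6}$$

Put $\nu_v=\|a_v\|^2+\eta d$ and $\beta_v=b_v/\sqrt{\nu_v}$. As $\tau\ge1$,

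$$\beta_v^\top(\tau I-\Sigma)^{-1}\beta_v\le\frac{\|a_v\|^2+\eta d/2}{\|a_v\|^2+\eta d}\le1-\frac\eta4.$$

So the update (3) preserves $\tau I\succ\Sigma$. By the matrix determinant lemma, it raises the potential

$$\Psi=-\log\det(I-\Sigma/\tau)\ge0$$

by at most $\log(4/\eta)$.

Next, $\partial\Psi/\partial\tau=-\operatorname{tr}G$, and $\operatorname{tr}G$ is nonincreasing in $\tau$. Among the increments of $\tau$ following an update, each except the last therefore lowers $\Psi$ by at least 1. Initially $\Psi=0$. Hence $s$ stored nodes cause at most $s(1+\log(4/\eta))$ increments. With $s\le3\mu$, we obtain

$$\|\Sigma\|<\tau\le1+O(\mu/\Gamma)=1+o(1).$$

Since $\sum_{v\in Q}\beta_v\beta_v^\top\preceq\Sigma$,

$$\Big\|\sum_{v\in Q}b_v\Big\|^2=\Big\|\sum_{v\in Q}\sqrt{\nu_v}\,\beta_v\Big\|^2\le\tau\sum_{v\in Q}\nu_v.$$

We have $\sum_Q\nu_v=O(\mu)$. By (6), $\|\sum_Q(a_v-b_v)\|\le|Q|d/\sqrt\Gamma=o(\sqrt\mu)$. Thus the vector $g=\sum_Qa_v$ satisfies $\|g\|^2\le\sum_Q\nu_v+o(\mu)$, that is,

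$$\sum_{u\in V_l}\Big(g(u)^2-\sum_{v\in Q}a_v(u)^2\Big)\le\eta d|Q|+o(\mu).$$

Because $0\le a_v(u)\le1$, each summand is nonnegative and is at least $g(u)^2-g(u)\ge g(u)-1$. Keeping only $u\in F$ gives

$$\sum_{u\in F\cap V_l}g(u)\le|F\cap V_l|+\eta d|Q|+o(\mu).$$

Summing over $l$ proves the lemma. ∎

### B.2. Proof of Theorem 4.4

Fix $\eta\in(0,1)$. Let $J$ attain the minimum in (1), and put

$$g=|J|,\qquad B_l^*=\max_{k\in J}B_{kl},\qquad f_l=\frac1g\sum_{k\in J}n_l(B_l^*-B_{kl}).$$

Then $\sum_lf_l=(g-1)H/g$. Define

$$w=\Big\lfloor\frac{(1-\eta)\xi m}{\sum_lf_l}\Big\rfloor,\qquad m_l=\Big\lfloor\frac{wf_l}\xi+\frac{\eta m}{2K}\Big\rfloor.$$

We have $w\to\infty$, $w=O(\xi m/d)$ and $w+\sum_lm_l\le m$. Fix disjoint sets $W,V_1,\dots,V_K$ of sizes $w,n_1+m_1,\dots,n_K+m_K$. The remaining nodes will be isolated.

**The prior.** Give the nodes of $V_l$ type $l$. Give the nodes $v\in W$ independent types $z_v$, uniform on $J$. Given the types, independently *mark* each pair $(v,u)\in W\times V_l$ with probability

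$$\frac{B_l^*-B_{z_vl}}{\xi-B_{z_vl}}.$$

This is a probability because $\rho/\xi=\varepsilon d/(\xi m)\to0$. Marked pairs have edge probability $\xi$. All other pairs of typed nodes have the probability that $B$ assigns to their types.

The number of marked pairs meeting $V_l$ is a sum of $w$ independent terms, one for each $v\in W$. Its mean is $wf_l/\xi+o(m)$, and its variance is $O(wd^2/\xi^2)=O(md/\xi)=o(m^2)$. Let $\mathcal G$ be the event that this number is at most $m_l$ for every $l$. Chebyshev's inequality gives $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, form $\mathcal T$ from $W$ and, for each $l$, the first $n_l-\#\{v\in W:z_v=l\}$ nodes of $V_l$ that lie in no marked pair. Use types as labels. The community sizes are correct, and every marked pair has a scattered endpoint. Given the types and marks, the graph therefore follows a model in $\mathcal P_\xi$.

**The labels on $W$ are hidden.** Average over the marks, without conditioning on $\mathcal G$. Given the types, all edges are independent, and those between $W$ and $V_l$ have probability exactly $B_l^*$. Changing $z_v$ affects only the edges from $v$ to $W$. It changes the law of $A$ by at most $w\rho=o(1)$ in total variation. So any guess of $z_v$ is correct with probability at most $1/g+w\rho$.

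If $E_W\le w$ counts the wrong guesses of any rule on $W$, it follows that

$$\mathbb E[E_W\mathbb 1_{\mathcal G}]\ge w(1-1/g-o(1))=(1-\eta-o(1))\,\xi m/H.\tag{7}$$

**Removing the permutation.** Given $\hat z$, let $\hat\sigma$ be a permutation that best matches it to the fixed types on $\bigcup_lV_l$. Use $\hat\sigma(\hat z_v)$ as the guess for $v\in W$. We claim that $\ell(\hat z)\ge E_W$ on $\mathcal G$.

This is clear if $\ell(\hat z)\ge\pi_0n/4$. Otherwise the permutation attaining $\ell(\hat z)$ disagrees with the types on at most $\pi_0n/4+m$ nodes of $\bigcup_lV_l$. Every other permutation disagrees on at least $3\pi_0n/4-m$ of them. The permutation attaining the loss is therefore $\hat\sigma$, which proves the claim.

The theorem follows from (7) by letting $\eta\to0$. ∎

### B.3. Proof of Theorem 4.5

**Step 1: the initial labels.** Assume (E1) and (E2). Extend $z$ by label 1 on $\mathcal S$, and let $\bar P_{uv}=B_{z_uz_v}$ on $V\times V$. We claim that

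$$\|\hat A-\bar P\|_{\infty\to1}=O(md+n\sqrt d).\tag{8}$$

At most $4md$ kept edges meet $\mathcal S$, and the entries of $\bar P$ meeting $\mathcal S$ sum to $O(md)$. Every discarded tight edge has an endpoint with at least $3d$ kept edges. A typical node has at most $2d$ tight neighbors, so a typical endpoint of this kind has at least $d$ kept edges to $\mathcal S$. There are at most $4m$ such nodes, and they meet at most $8md$ tight edges. By (E1) and (E2), atypical nodes meet $O(md+n\sqrt d)$ tight edges. Together with (E1), this proves (8).

Since $\|\bar P\|_{\max}\le\sqrt K\rho$, the projection inequality and Lemma A.1(i) give

$$\|\hat P-\bar P\|_F^2\le\langle\hat A-\bar P,\hat P-\bar P\rangle=O\big(d^2(\varepsilon+d^{-1/2})\big).$$

In each true class, take as a center the row of $\hat P$ closest to that class's row of $\bar P$. This choice has $K$-means cost at most $4\|\hat P-\bar P\|_F^2$. Hence the matrix $\hat X$ of centers assigned by the algorithm satisfies $\|\hat X-\bar P\|_F\le3\|\hat P-\bar P\|_F$.

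The minimum distance between distinct rows of $\bar P$ has order $d/\sqrt n$. All but $O(n(\varepsilon+d^{-1/2}))$ rows of $\hat X$ lie within one third of that distance from their rows of $\bar P$. Every class contains such a row, and there are only $K$ centers. On these rows, therefore, $y$ agrees with $z$ up to a permutation.

Rename the true communities accordingly, which leaves $H$ unchanged. The number of errors is then at most the initial value of $r$. Also, (8) gives $\hat M_{kl}=M_{kl}+o(d)$.

In Steps 2 and 3, we consider a pass with $\mu=m+r$ and $\max_{k,l}|\hat M_{kl}-M_{kl}|\le\eta d/2$. We assume that the error set $\mathcal E=\{v\in\mathcal T:y_v\ne z_v\}$ of its input has size at most $r$.

**Step 2: few tight nodes are stored.** Assume (E2), and let $F=\mathcal S\cup\mathcal E$. Then $|F|\le\mu$ and $V_l\setminus F\subseteq\mathcal T_l$. For a stored typical node $v$,

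$$\mathbf 1^\top a_{vl}\ge\max_{j\in J_v}M_{jl}-5\eta d,\qquad \sum_{u\in V_l\setminus F}a_{vl}(u)\le M_{z_vl}+\eta d.$$

Its cleaned rows thus put total mass at least $c(z_v,J_v)-6K\eta d$ on $F$. Let $Q$ be the set of typical nodes stored so far. Whenever Lemma 4.3 applies, it gives

$$\sum_{v\in Q}\big(c(z_v,J_v)-7K\eta d\big)\le(1+o(1))\mu.\tag{9}$$

By (4) and the choice of $\eta$, each summand is at least $c_0d/2$.

Suppose that $|Q|$ reaches $\lceil3\mu/(c_0d)\rceil$. At that moment at most $m+\eta m/d+|Q|\le3\mu$ nodes have been stored. So (9) applies, and it is violated. The final set $Q$ therefore satisfies

$$|Q|\le\frac{3\mu}{c_0d},\qquad \sum_{v\in Q}c(z_v,J_v)\le\Big(1+\frac{21K\eta}{c_0}+o(1)\Big)\mu.\tag{10}$$

**Step 3: the true label is rarely rejected.** Put

$$x=\Big\lceil\frac{6r/\eta+\eta\mu}d\Big\rceil,\qquad x'=x+\Big\lceil\frac{2r/\eta+2\eta\mu}d\Big\rceil.$$

We show that, outside an event of probability $e^{-\mu}$, (E2) and (E3) imply

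$$\#\{v\text{ typical}:z_v\notin J_v\}<x',\tag{11}$$

simultaneously for all admissible $y$ and $\hat M$. The matrices in (2) depend on the data. We handle this by a compression argument in the style of Littlestone & Warmuth (1986).

Condition on all edges meeting $\mathcal S$. By independence, this leaves the law of the tight graph unchanged. A *script* $(y,R,W,X)$ consists of:

- labels $y$ with at most $r$ errors on $\mathcal T$;
- a set $W\subseteq\mathcal T$ with $|W|\le\mu/\log(1/\delta)$;
- a set $R\subseteq\mathcal S\cup W$;
- a set $X\subseteq W$ of size $x$.

By (5), there are at most $K^\mu\delta^{-r}e^\mu$ choices of $y$ and $e^{O(\mu)}$ choices of the rest.

For a fixed script, run the pass on $y$ but store exactly the nodes of $R$. This run does not use $\hat M$. By Appendix B.1 it is well defined, and at every node's turn $\operatorname{tr}\widetilde G_l\le\Gamma$ and $\|\widetilde G_l\|\le\Gamma/d$.

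Put $U_l=(\mathcal T_l\cap V_l)\setminus W$. Call $v\in X$ *unlucky* if, for some $l$, the conclusion of Lemma A.3 fails for the vector $(A_{vu})_{u\in U_l}$ and the restriction to $U_l$ of the matrix $\widetilde G_l$ in force at $v$'s turn.

Reveal the edges inside $W$. Then reveal the edges from $W$ to $\mathcal T\setminus W$, one node of $W$ at a time, in scanning order. The matrices at $v$'s turn depend only on the rows of earlier nodes in $R$, which have already been revealed. The edges from $v$ to $\mathcal T\setminus W$ are still fresh. By Lemma A.3, all nodes of $X$ are unlucky with probability at most

$$\big(K\delta^{\eta d/5}\big)^x\le K^x\delta^{(6r+\eta^2\mu)/5}.$$

The sum over scripts is at most $\delta^{\eta^2\mu/5}e^{O(\mu)}\le e^{-\mu}$. Assume from now on that no script has all of $X$ unlucky, and that (E2) and (E3) hold.

Suppose that an actual run violates (11). Let $X_0$ consist of $x'$ typical nodes whose true labels were rejected. Let $R$ be the set of stored nodes, and put $W=X_0\cup(R\cap\mathcal T)$. By (10) and (E2), $|W|=O(\mu/d)$, which is at most $\mu/\log(1/\delta)$.

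Apply (E3) to $Y=\mathcal E\cup W$. At most $(2r/\eta+2\eta\mu)/d$ tight nodes have more than $\eta d$ neighbors in $Y$. We can therefore choose $X\subseteq X_0$ of size $x$ containing none of them. Now $(y,R,W,X)$ is a script whose run coincides with the actual one. So some $v\in X$ is not unlucky.

Since $U_l=\mathcal T_l\setminus Y$, this node satisfies

$$M_{z_vl}-2\eta d\le\deg(v,U_l)\le2d\qquad\text{for every }l.$$

Take the vector supplied by Lemma A.3, extend it by zeros, and scale it down if its mass exceeds $d$. It is feasible for (2) and has mass at least $M_{z_vl}-3\eta d$. Allowing for the solver's tolerance,

$$\mathbf 1^\top a_{vl}\ge M_{z_vl}-\tfrac72\eta d\ge\hat M_{z_vl}-4\eta d\qquad\text{for every }l.$$

Thus $z_v\in J_v$, a contradiction. This proves (11).

**Step 4: combining the passes.** Intersect the event of Lemma A.2 with the events of Step 3, for all budgets and all $K!$ namings of the communities. The complement has probability $o(\varepsilon/d)$, so it contributes $o(m/d)$ to the risk.

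On the intersection, a tight node can receive a wrong label only if it is atypical, is counted in (11), or belongs to $Q$. A pass whose input has at most $r$ errors therefore makes $O(\mu/d)$ errors, whatever its random draws. If $r>m/\sqrt d$, this is $O(r/\sqrt d)\le r/2$. By Step 1 and induction, every pass has an admissible input.

In the last pass, $r\le m/\sqrt d$ and $\mu=(1+o(1))m$. Atypical nodes and rejected true labels account for at most

$$\eta m/d+x'\le(4\eta+o(1))\,m/d\le(4\eta+o(1))\,m/H$$

errors. By (4) and Step 1, $\hat c(k,J)=(1+o(1))c(k,J)$ whenever $|J|\ge2$. By Lemma A.4, a node $v\in Q$ with $z_v\in J_v$ is then mislabeled with probability at most $(1+o(1))c(z_v,J_v)/H$. Summing with (10) yields

$$\mathbb E\,\ell(\hat z)\le\Big(1+4\eta+\frac{21K\eta}{c_0}+o(1)\Big)\frac mH.$$

No estimate depends on $D_1$ or $D_2$, so the bound is uniform over $\mathcal P_1$. Letting $\eta\to0$ and applying Theorem 4.4 with $\xi=1$ gives $\mathcal R_1=(1+o(1))m/H$. ∎

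### B.4. Proof of Corollary 4.6

First consider a sequence satisfying Assumption 4.2. The matrix $\hat C_{uv}=\mathbb 1\{\hat z_u=\hat z_v\}$ has $L(\hat C)\le2\ell(\hat z)/n$. Theorem 4.5 with $\eta=c_0/(14K)$ therefore gives an upper bound of order $m/(nd)$.

For the lower bound, clip any estimator $\hat C$ to $[0,1]$ and use the prior of Appendix B.2. For $v\in W$, guess the $l$ that maximizes the average of $\hat C_{vu}$ over $u\in V_l$. If the guess is $j$ and the truth is $k\ne j$, then

$$\sum_{u\in V_k}(1-\hat C_{vu})+\sum_{u\in V_j}\hat C_{vu}\ge\pi_0n.$$

Removing the scattered nodes lowers the left side by at most $m$. Hence $L(\hat C)\ge(\pi_0-\varepsilon)E_W/n$ on $\mathcal G$. Now (7) with $\xi=1$ gives a lower bound of order $m/(nd)$.

The constants in both bounds depend only on $K,B_0,\pi_0$. If the corollary failed for every $C$, we could choose a counterexample for each integer $C\ge2$. These counterexamples would form a sequence satisfying Assumption 4.2, contradicting the two bounds just proved. ∎
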